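# Limits of consistency in minimization of buffered probability of exceedance

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic programming; Buffered probability of exceedance; Sample average approximation; Universal consistency; Lower bounds

**Abstract.** We determine the closed convex feasible sets on which the buffered probability of exceedance (bPOE) of a convex loss with finite expectation can be minimized consistently from an iid sample. The sample optimal value of the standard convex reformulation always converges, even if optimal solutions are absent or form an unbounded set. For decisions, the answer depends on the feasible set. Suppose that the threshold is never an atom at the top of the loss distribution. Then, on polytopes and one-dimensional sets, the true bPOE of sample minimizers tends to the optimal value. On every other closed convex set, no method achieves this for all distributions, even for a maximum of two affine functions. If such atoms are allowed and counted as exceedances, only sets of dimension at most one remain. Any fixed positive tolerance is attainable on every set.

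## 1. Introduction

The *Probability of Exceedance* (POE) records how often a random loss is above a threshold, and ignores by how much. The *Buffered Probability of Exceedance* (bPOE) accounts for magnitudes: it is the mass of the upper tail whose mean equals the threshold. It extends the buffered failure probability of Rockafellar and Royset (2010), and was developed by Mafusalov and Uryasev (2018) and Norton and Uryasev (2019) as the inverse of Conditional Value-at-Risk (CVaR). If the loss is convex in the decision, minimization of bPOE becomes a convex stochastic program over a cone.

Mafusalov, Shapiro, and Uryasev (2018), referred to below as MSU, studied the Sample Average Approximation (SAA) of this program. Their Theorem 5.1 gives convergence of optimal values and solutions when the true solution set is nonempty and bounded. Their Theorem 5.2 gives a limit law for the optimal value when the solution is unique and a Lipschitz condition holds. Since the feasible region is a cone, the assumptions on the solution set can fail even for compact sets of decisions. Moreover, convergence of solutions does not by itself imply that the *true bPOE of the computed decision* approaches the optimum. We call a method with this last property consistent.

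This paper finds how far these results can be improved. For optimal values, no assumption on the solution set is needed, either for convergence or for the existence of a limit law. For decisions, we classify all closed convex feasible sets. On each of them, either SAA is always consistent, or there is a piecewise affine loss for which no method is consistent for all distributions. In the second case, any method that is consistent for data with bounded support has a problem on which it infinitely often returns decisions with bPOE near one, while the optimal value is near zero. On compact sets other than polytopes this happens under all the assumptions of Theorem 5.1 of MSU.

General consistency theorems for SAA use compactness of the feasible set or boundedness of the solution set, see Shapiro, Dentcheva, and Ruszczyński (2014, Section 5.1). The closest work without such assumptions that we know concerns linear classification with bounded features (Telgarsky, 2012; Telgarsky, Dudík, & Schapire, 2015). It establishes consistency of classification errors and of conditional probability estimates, and shows by example that the convex risk of certain empirical minimizing sequences can diverge. Shalev-Shwartz, Shamir, Srebro, and Sridharan (2010) gave convex problems of high or infinite dimension in which SAA fails and a regularized method succeeds. Our lower bounds hold in dimension two and apply to all methods.

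Several tools are borrowed. Successive elimination of recession directions appears in Dudík, Schapire, and Telgarsky (2022), and is related to the facial reduction of Borwein and Wolkowicz (1981). The link between polytopes and upper semicontinuity of convex functions is due to Gale, Klee, and Rockafellar (1968). Hiding a large outcome in a small probability goes back to Bahadur and Savage (1956), and arbitrarily slow learning rates were established by Devroye (1982).

Section 2 introduces the notation and treats optimal values. Section 3 states the classification and proves its positive part. The lower bounds are proved in Section 4 for affine losses, and in Section 5 for compact sets that are not polytopes. Section 6 illustrates the failure of SAA on an explicit linear program.

## 2. Statistical properties of optimal value estimates

Let $\mathcal Y\subset\mathbb R^n$ be nonempty, closed and convex. Let $G:\mathbb R^n\times\mathbb R^d\to\mathbb R$ be convex in its first argument and measurable in its second. A distribution $P$ of the random vector $\xi\in\mathbb R^d$ is *admissible* if $\mathbb E|G(y,\xi)|<\infty$ for all $y\in\mathcal Y$. These are the standing assumptions of MSU, Section 5. By subtracting the threshold from $G$, we take it to be zero. Define
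$$p(y):=\inf_{a>0}\mathbb E[aG(y,\xi)+1]_+,\qquad \vartheta^*:=\inf_{y\in\mathcal Y}p(y).\tag{2.1}$$
Note that
$$\mathrm{Prob}\{G(y,\xi)\ge0\}\le p(y)\le1.\tag{2.2}$$

The number $p(y)$ equals the bPOE of $G(y,\xi)$ as defined in MSU, with one exception. If zero is both the essential supremum and an atom of $G(y,\xi)$, their definition gives zero, while $p(y)$ is the mass of the atom (MSU, Eqs. (2.5) and (2.9)). We call an admissible distribution *regular* if this exception occurs for no $y\in\mathcal Y$. For other distributions our statements concern the objective (2.1), known as the upper bPOE. This is the objective that the convex reformulation minimizes.

The reformulation is $\vartheta^*=\inf_{z\in\mathcal Z}\psi(z)$, where $\psi(z):=\mathbb E[\Psi(z,\xi)]$ and
$$\mathcal Z:=\{(ay,a):y\in\mathcal Y,\ a>0\},\qquad \Psi((w,a),\xi):=[aG(w/a,\xi)+1]_+.\tag{2.3}$$
The set $\mathcal Z$ is convex, and $\Psi(\cdot,\xi)$ is convex and nonnegative. We write $\mathcal Z^*$ for the set of minimizers of $\psi$. Replacing $P$ by the empirical distribution of an iid sample $\xi^1,\dots,\xi^N$ gives $\hat p_N$, $\hat\psi_N$ and $\hat\vartheta_N$.

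The first step removes unbounded directions without changing any optimal value.

**Lemma 2.1.** *Let $\mathcal Z$ be a nonempty convex subset of a Euclidean space, and let $\Psi:\mathcal Z\times\mathbb R^d\to[0,\infty)$ be convex in $z$ and integrable for every $z$. Then $(\mathcal Z,\Psi)$ can be replaced by a pair of the same kind, with the same $\vartheta^*$ and w.p.1 the same $\hat\vartheta_N$ for all $N$, such that $\mathcal Z$ is open, $0\in\mathcal Z$, and*
$$S:=\{z\in\mathcal Z:\psi(z)\le\psi(0)\}$$
*is bounded. The replacement preserves square integrability of $\Psi(z,\cdot)$ and Lipschitz constants of $\Psi(\cdot,\xi)$.*

**Proof.** A finite convex function has the same infimum over a convex set as over its relative interior. After a translation and a restriction to the affine hull, we may therefore assume that $\mathcal Z$ is open and contains $0$.

Suppose that $S$ is unbounded. Take $z_i\in S$ with $\|z_i\|\to\infty$ and $z_i/\|z_i\|\to u$. The ray $\{ru:r\ge0\}$ lies in the closure of $S$. Since $0$ is an interior point of $\mathcal Z$, the ray lies in $\mathcal Z$, and $\psi(ru)\le\psi(0)$ by continuity.

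By Fatou's lemma, for a.e. $\xi$ the convex function $r\mapsto\Psi(ru,\xi)$ does not tend to $+\infty$, and hence is nonincreasing. Set $\Psi:=0$ on the exceptional null set. For $z\in\mathcal Z$, choose $\lambda\in(0,1)$ with $z/\lambda\in\mathcal Z$. Then $z+ru$ is a convex combination of $z/\lambda$ and $ru/(1-\lambda)$. It belongs to $\mathcal Z$, and
$$\Psi(z+ru,\xi)\le\lambda\Psi(z/\lambda,\xi)+(1-\lambda)\Psi(0,\xi),\qquad r\ge0.$$
Thus $\Psi(z+ru,\xi)$ is also nonincreasing in $r$.

Let $\pi$ be the orthogonal projection onto $u^\perp$, and put
$$\Psi_1(\pi z,\xi):=\lim_{r\to\infty}\Psi(z+ru,\xi).$$
This function is well defined and convex on the open subset $\pi\mathcal Z$ of $u^\perp$, and $0\le\Psi_1(\pi z,\xi)\le\Psi(z,\xi)$. Its sample average is $\inf_{r\ge0}\hat\psi_N(z+ru)$. By dominated convergence, its expectation is $\inf_{r\ge0}\psi(z+ru)$. So all optimal values are unchanged.

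For large $r$, the point $z+ru+\pi(z'-z)$ lies on the ray from $z'$ in direction $u$. Hence Lipschitz constants are preserved. The dimension has dropped by one, so after finitely many such steps $S$ is bounded. □

**Theorem 2.1.** *Let $P$ be admissible.*

*(i) $\hat\vartheta_N\to\vartheta^*$ w.p.1. The same is true with $\mathcal Y$ replaced by any of its nonempty convex subsets, closed or not.*

*(ii) Suppose that $\Psi(\cdot,\xi)$ is Lipschitz on $\mathcal Z$ with a constant $C(\xi)$ satisfying $\mathbb E[C(\xi)^2]<\infty$. Then $N^{1/2}(\hat\vartheta_N-\vartheta^*)$ converges in distribution to the minimum of a centered Gaussian process over a nonempty compact set.*

**Proof.** We work with the pair supplied by Lemma 2.1, which does not require closedness of $\mathcal Y$. Finite convex functions on an open convex set that converge on a dense subset converge uniformly on compact subsets (Rockafellar, 1970, Theorem 10.8). By the Law of Large Numbers, $\hat\psi_N\to\psi$ in this sense w.p.1. Fix such a sample path. Clearly $\limsup\hat\vartheta_N\le\vartheta^*$.

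Choose $z_N\in\mathcal Z$ with $\hat\psi_N(z_N)\le\min\{\hat\vartheta_N+1/N,\hat\psi_N(0)\}$, and let $R>\sup_{z\in S}\|z\|$. We claim that $\|z_N\|\le2R$ for large $N$. Otherwise, along a subsequence, $\|z_N\|>2R$ and $z_N/\|z_N\|\to u$. Then $2Ru\in\mathrm{cl}(\mathcal Z)$, so $Ru\in\mathcal Z$, and convexity gives
$$\psi(Ru)=\lim\hat\psi_N(Rz_N/\|z_N\|)\le\lim\hat\psi_N(0)=\psi(0).$$
This contradicts the choice of $R$.

Now pass to a subsequence along which $\hat\vartheta_N$ tends to its lower limit $\ell$ and $z_N\to\bar z$. For $\lambda\in(0,1)$ we have $\lambda\bar z\in\mathcal Z$ and
$$\vartheta^*\le\psi(\lambda\bar z)=\lim\hat\psi_N(\lambda z_N)\le\lambda\ell+(1-\lambda)\psi(0).$$
Letting $\lambda\uparrow1$ proves (i).

For (ii), the function (2.3) satisfies $\Psi(z,\xi)\le1+C(\xi)\|z\|$, because $\Psi(\lambda z,\xi)\to1$ as $\lambda\downarrow0$. The reduced integrand is therefore square integrable and Lipschitz. Extend it by continuity to the closure $K$ of $\{z\in\mathcal Z:\|z\|\le2R\}$. Then $\min_K\psi=\vartheta^*$, and w.p.1
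$$0\le\min_K\hat\psi_N-\hat\vartheta_N\le1/N$$
for large $N$. For such an integrand on a compact set, $N^{1/2}(\min_K\hat\psi_N-\min_K\psi)$ converges in distribution to the minimum, over $\arg\min_K\psi$, of the centered Gaussian process with the covariance of $\Psi$ (Shapiro et al., 2014, Theorem 5.7). □

**Remark 1.** The proof of (i) applies to every convex stochastic program with a nonnegative integrable objective. Nonnegativity cannot simply be dropped. For $\Psi(z,\xi)=\xi z$ on $\mathbb R$ with standard normal $\xi$, the true value is $0$ and the sample value is $-\infty$.

## 3. Consistency of decisions

A *method* is a sequence of decisions $\hat y_N\in\mathcal Y$, each a measurable function of $\xi^1,\dots,\xi^N$ and of an independent randomization. It may use $G$ and $\mathcal Y$, but not $P$. It is *consistent* for $P$ if $p(\hat y_N)\to\vartheta^*$ in probability. It is an *SAA method* if
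$$\hat p_N(\hat y_N)\le\hat\vartheta_N+r_N\tag{3.1}$$
for some deterministic tolerances $r_N\to0$. Any rule for choosing among the points satisfying (3.1) is allowed.

Theorem 2.1 implies that a fixed tolerance can always be met.

**Proposition 3.1.** *For every $\mathcal Y$, $G$ and $\varepsilon>0$ there is a method such that, for every admissible $P$, w.p.1 $p(\hat y_N)\le\vartheta^*+\varepsilon$ for all large $N$.*

**Proof.** Let $z_i=(a_iy^i,a_i)$, $i\ge1$, be dense in the relative interior of the cone (2.3). Then $\inf_i\psi(z_i)=\vartheta^*$ and $\inf_i\hat\psi_N(z_i)=\hat\vartheta_N$. Return $y^i$ for the smallest $i$ with $\hat\psi_N(z_i)<\hat\vartheta_N+\varepsilon$.

Fix $j$ with $\psi(z_j)<\vartheta^*+\varepsilon$. By Theorem 2.1(i), w.p.1 the index $j$ eventually passes this test, and every $i\le j$ with $\psi(z_i)>\vartheta^*+\varepsilon$ eventually fails it. Since $p(y^i)\le\psi(z_i)$, the assertion follows. □

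The main result says exactly when the tolerance can be removed.

**Theorem 3.1.** *Consider any cell of Table 1.*

*(i) If $\mathcal Y$ satisfies the condition in the cell, then $p(\hat y_N)\to\vartheta^*$ w.p.1 for every SAA method, every loss in that column and every distribution in that row.*

*(ii) Otherwise, there is a loss in that column for which no method is consistent for all distributions in that row. This loss is affine in $y$, or is the maximum of two affine functions.*

**Table 1.** Closed convex sets on which consistent minimization is possible.

| Distributions | Affine losses | Convex losses |
|---|---|---|
| Regular | $\mathcal Y$ is bounded, or $\dim\mathcal Y\le1$ | $\mathcal Y$ is a polytope, or $\dim\mathcal Y\le1$ |
| All admissible | $\dim\mathcal Y\le1$ | $\dim\mathcal Y\le1$ |

**Proof.** Assertion (ii) follows from the next two sections. Theorem 4.1(i) covers the second row, and the unbounded sets in the first row. Theorem 5.1(i) covers compact sets that are not polytopes.

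For (i), fix $\varepsilon>0$. It suffices to cover the set
$$T:=\{y\in\mathcal Y:p(y)\ge\vartheta^*+2\varepsilon\}$$
by finitely many convex subsets of $\mathcal Y$ on which $p\ge\vartheta^*+\varepsilon$. Indeed, by Theorem 2.1(i), the infimum of $\hat p_N$ over each of them converges w.p.1 to a number that is at least $\vartheta^*+\varepsilon$. Since $\hat p_N(\hat y_N)\to\vartheta^*$, eventually $\hat y_N\notin T$.

The set $\mathcal Y\setminus T$ is convex, being the image of $\{\psi<\vartheta^*+2\varepsilon\}$ under $(w,a)\mapsto w/a$. If $\dim\mathcal Y\le1$, then $T$ is a union of at most two intervals, and we are done.

In the remaining cases $\mathcal Y$ is compact and $P$ is regular. We show that $p$ is continuous on $\mathcal Y$. The required cover then consists of finitely many balls intersected with $\mathcal Y$.

For fixed $a$, the function $y\mapsto\mathbb E[aG(y,\xi)+1]_+$ is finite and convex. On a polytope, every such function is upper semicontinuous (Gale et al., 1968). If instead $G$ is affine, admissibility makes its slope along the affine hull of $\mathcal Y$ integrable, so the function is Lipschitz. In both cases $p$ is an infimum of upper semicontinuous functions, and hence is upper semicontinuous.

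For lower semicontinuity, let $y^i\to y$ and $p(y^i)\to\ell$. Choose $a_i>0$ with $\mathbb E[a_iG(y^i,\xi)+1]_+\to\ell$. We may assume that $a_i\to a\in[0,\infty]$. If $a<\infty$, Fatou's lemma gives
$$\ell\ge\mathbb E[aG(y,\xi)+1]_+\ge p(y).$$
If $a=\infty$, it gives $G(y,\xi)\le0$ w.p.1. Regularity then implies $G(y,\xi)<0$ w.p.1, so $p(y)=0\le\ell$. □

## 4. Rare scenarios: lower bounds for affine losses

All lower bounds use the same scheme. We identify a scenario $\xi$ with the function $G(\cdot,\xi)$. At stage $k$, a *steering scenario* $F_k$ draws the method into a certain set by sample size $N_k$. A *penalty scenario* $H_k$, too rare to appear in a sample of that size, then makes this set bad.

Fix $\varepsilon\in(0,1)$, and write $|\mu|$ for the total mass of a measure $\mu$. For integers $1=N_0<N_1<\cdots$, put
$$\varepsilon_k:=\varepsilon2^{-k-2},\qquad \eta_k:=\varepsilon_k/N_{k-1},\qquad k\ge1.\tag{4.1}$$
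Start from a measure $\mu_0$ on scenarios with $1\le|\mu_0|\le1+\varepsilon/2$. Obtain $\mu_k$ from $\mu_{k-1}$ by adding mass $\eta_k$ at $F_k$ and, if $k\ge2$, mass $\eta_k$ at $H_{k-1}$. Let $\mu:=\lim\mu_k$, and let $P_k$ and $P$ be the normalizations of $\mu_k$ and $\mu$.

**Lemma 4.1.** *We have $|\mu|\le|\mu_0|+\varepsilon/2\le1+\varepsilon$. For any method, the probabilities under $P$ and under $P_k$ of any event determined by $\hat y_{N_k}$ differ by at most $2^{-k}$.*

**Proof.** The total added mass is at most $2\sum_j\varepsilon_j=\varepsilon/2$. The mass added after stage $k$ is at most $2\sum_{j>k}\varepsilon_j/N_k\le2^{-k}/N_k$. Hence $P$ is a mixture in which $P_k$ has weight at least $1-2^{-k}/N_k$. Samples of size $N_k$ from the two distributions can therefore be coupled to agree with probability at least $1-2^{-k}$. □

In the rest of this section, $G(y,\xi)=\langle b,y\rangle+c$ with $\xi=(b,c)\in\mathbb R^{n+1}$. Let $\mathcal P$ be the class of distributions with $\mathbb E\|\xi\|<\infty$ and $\vartheta^*=0$. If $\mathcal Y$ is unbounded, we also require members of $\mathcal P$ to be regular.

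**Theorem 4.1.** *Suppose that $\dim\mathcal Y\ge2$. Fix a method and $\varepsilon\in(0,1)$.*

*(i) If the method is consistent for all members of $\mathcal P$ with bounded support, then for some $P\in\mathcal P$,*
$$\limsup_{N\to\infty}p(\hat y_N)\ge1-\varepsilon\quad\text{w.p.1}.\tag{4.2}$$

*(ii) For every sequence $r_N\to0$ there are $P\in\mathcal P$ with bounded support and $N_k\to\infty$ such that the following holds w.p.1. We have $\hat\vartheta_N=0$ for all $N$, and for all large $k$,*
$$p(\hat y_{N_k})\ge1-\varepsilon\quad\text{or}\quad\min\{p(\hat y_{N_k}),\hat p_{N_k}(\hat y_{N_k})\}>r_{N_k}.\tag{4.3}$$
*In particular, for bounded data no method has a guaranteed rate of convergence, and every SAA method satisfies (4.2) for some $P\in\mathcal P$ with bounded support.*

**Proof.** We first choose affine functions $h,s,t$ with the following property: for all $\alpha,\beta\in(0,1]$, some $y\in\mathcal Y$ satisfies
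$$h(y)>0,\qquad s(y)=h(y)/\alpha,\qquad t(y)=s(y)/\beta.\tag{4.4}$$
If $\mathcal Y$ is bounded, it contains a parallelogram $y^0+[0,1]e_1+[0,1]e_2$ with $e_1,e_2$ linearly independent. If it is unbounded, it has a recession direction $e_2$ and contains a half-strip $y^0+[0,1]e_1+[0,\infty)e_2$, again with $e_1,e_2$ independent. Let $\lambda_1,\lambda_2$ be affine functions with $\lambda_i(y^0+x_1e_1+x_2e_2)=x_i$. Then (4.4) holds with $(h,s,t):=(\lambda_1,\lambda_2,1)$ in the bounded case, and with $(h,s,t):=(\lambda_1,1,\lambda_2)$ in the unbounded case.

Let $\mu_0$ be the unit mass at the scenario $-h$, plus $\varepsilon/2$ times the law of $s-Ut$, where $U$ is uniform on $(0,1)$. In the unbounded case, $s(y)-Ut(y)=1-Ut(y)$ is positive with positive probability for every $y$. So all distributions constructed in that case are regular.

Every scenario other than $-h$ will have the form $\kappa(h-\delta s)$ or $\kappa(s-\tau t)$, with $\kappa>0$, $\delta,\tau\in(0,1]$ and $\int\kappa\,d\mu<\infty$. This ensures $\mathbb E\|\xi\|<\infty$. It also ensures $\vartheta^*=0$. Indeed, take $y$ from (4.4) and $a=1/h(y)$. For the three kinds of scenario, $[aG(y,\xi)+1]_+$ equals
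$$0,\qquad[\kappa(1-\delta/\alpha)+1]_+,\qquad[\kappa(1-\tau/\beta)/\alpha+1]_+.$$
By dominated convergence, the expectation tends to zero when first $\beta\downarrow0$ and then $\alpha\downarrow0$. The same argument applies to each $P_k$ and to the empirical distributions. Thus $P_k,P\in\mathcal P$ and $\hat\vartheta_N=0$.

For numbers $\delta_k,\tau_k\in(0,1]$, define
$$F_k:=h-\delta_ks,\qquad H_k:=\frac{2\delta_k}{\eta_{k+1}}(s-\tau_kt),$$
$$B_k:=\{y\in\mathcal Y:0<h(y)<\delta_ks(y)\},\qquad A_k:=\{y\in B_k:2\tau_k|t(y)|\le s(y)\}.$$
The measure $\mu_k$ does not depend on $\tau_k$, and $A_k$ increases to $B_k$ as $\tau_k\downarrow0$. Once $\mu_k$ and $N_k$ are fixed, we therefore choose $\tau_k$ so that
$$P_k\{\hat y_{N_k}\in B_k\setminus A_k\}\le2^{-k}.\tag{4.5}$$
For $y\in A_k$ we have $\eta_{k+1}H_k(y)\ge\delta_ks(y)>h(y)$. Keeping only the scenarios $-h$ and $H_k$, we obtain under $P$
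$$p(y)\ge\frac1{|\mu|}\inf_{a>0}\big\{[1-ah(y)]_++ah(y)\big\}=\frac1{|\mu|}\ge1-\varepsilon,\qquad y\in A_k.\tag{4.6}$$
For $y\notin B_k$, one of the scenarios $-h$ and $F_k$ is nonnegative at $y$. Each has probability at least $\eta_k/2$ under both $P_k$ and $P$. By (2.2), under either distribution,
$$p(y)\ge\eta_k/2,\qquad y\notin B_k.\tag{4.7}$$

To prove (i), take $\delta_k:=2^{-k}$. Then $\int\kappa\,d\mu\le\varepsilon+2\sum_k\delta_k<\infty$. The distribution $P_k$ is determined by the choices made before stage $k$, and it has bounded support. By consistency and (4.7), we can choose $N_k>N_{k-1}$ with $P_k\{\hat y_{N_k}\notin B_k\}\le2^{-k}$. Lemma 4.1 and (4.5) give
$$P\{\hat y_{N_k}\notin A_k\}\le3\cdot2^{-k}.$$
The Borel–Cantelli lemma and (4.6) yield (4.2).

To prove (ii), choose the sample sizes first. Take $N_k>N_{k-1}$ so large that $r_{N_k}<\eta_k/4$, and that a binomial variable with parameters $N_k$ and $\eta_k/2$ is below $N_k\eta_k/4$ with probability at most $2^{-k}$. Then take $\delta_k:=\eta_{k+1}/2$. All scenarios other than $-h$ now have $\kappa=1$, so $P$ has bounded support.

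By (4.5), Lemma 4.1 and the Borel–Cantelli lemma, w.p.1 for all large $k$ we have $\hat y_{N_k}\notin B_k\setminus A_k$, and both $-h$ and $F_k$ have frequency at least $\eta_k/4$ among the first $N_k$ observations. If $\hat y_{N_k}\in A_k$, then (4.6) gives the first alternative in (4.3). Otherwise $\hat y_{N_k}\notin B_k$, and the second alternative follows from (4.7) and the empirical version of (2.2). For an SAA method with tolerances $r_N$, the second alternative is excluded by (3.1). □

**Remark 2.** Assertion (i) is sharp in the order of the moment. With $z_i$ as in Proposition 3.1, minimize $\hat\psi_N$ over those $z_i$ for which $i\le\ln N$ and $\|z_i\|\le\ln N$. Suppose that $\mathbb E\|\xi\|^q<\infty$ for some $q\in(1,2]$. Since $\Psi(z,\xi)\le1+\|z\|\|\xi\|$, the inequality of von Bahr and Esseen (1965) gives
$$\mathbb E|\hat\psi_N(z_i)-\psi(z_i)|^q=O(N^{1-q}\ln^qN)$$
uniformly over these points. There are at most $\ln N$ of them, so the largest error tends to zero in probability, and the method is consistent. By assertion (ii), no SAA method has this property.

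**Remark 3.** Minimization of CVaR and of bPOE trace essentially the same frontier of solutions (MSU, Section 1), but the two problems differ statistically. Consider long-only portfolios of three assets with integrable returns. The empirical CVaR is a finite convex function of the portfolio that converges pointwise, and hence uniformly on the simplex. So SAA for CVaR is always consistent. By Theorem 4.1(i), no method is always consistent for the objective (2.1). On the simplex this requires nonregular distributions. If short positions are unrestricted, the failure occurs for regular ones.

## 5. Lower bounds for compact feasible sets

We now show that consistency can be impossible even when the solution set is nonempty and bounded. Let
$$G(y,\xi)=\max\{\langle b_1,y\rangle+c_1,\ \langle b_2,y\rangle+c_2\},\qquad\xi=(b_1,c_1,b_2,c_2).$$
Let $\mathcal Q$ be the class of admissible distributions for which $\mathcal Z^*$ is nonempty and bounded, and $\mathrm{Prob}\{G(y,\xi)=0\}=0$ for all $y\in\mathcal Y$. Its members are regular and satisfy the assumptions of Theorem 5.1 of MSU.

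**Theorem 5.1.** *Let $\mathcal Y$ be compact, convex and not a polytope, and let $\varepsilon\in(0,1)$. Suppose that a method is consistent for all finitely supported members of $\mathcal Q$.*

*(i) There is $P\in\mathcal Q$ with $\vartheta^*\le\varepsilon$ such that w.p.1 $p(\hat y_N)=1$ for infinitely many $N$.*

*(ii) If $\mathcal Y=\{y\in\mathbb R^2:y_1^2\le y_2\le1\}$, there is $P\in\mathcal Q$ with $\vartheta^*\le\varepsilon$ such that $\mathcal Z^*$ is a singleton, $G(y,\xi)$ is a bounded random variable for each $y\in\mathcal Y$, and*
$$\limsup_{N\to\infty}P\{p(\hat y_N)=1\}\ge1/2.$$

**Proof.** We use the scheme of Section 4, with $\mu_0$ the unit mass at the constant function $-1$. All other scenarios will be strictly positive on $\mathcal Y$. Put $\theta:=|\mu|-1\le\varepsilon/2$ and $g(y):=\int[G(y,\xi)]_+\,d\mu>0$. If $g$ is finite, then $P$ is admissible, and
$$\mathbb E[aG(y,\xi)+1]_+=\frac{[1-a]_++\theta+ag(y)}{1+\theta},\qquad p(y)=\frac{\theta+\min\{1,g(y)\}}{1+\theta}.\tag{5.1}$$
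If $g$ also attains a minimum smaller than one, then $\mathcal Z^*=\{(y,1):y\in\arg\min g\}$, and $P\in\mathcal Q$. The same statements hold for $\mu_k$, with the corresponding $\theta_k$ and $g_k$.

(i) The set $\mathcal Y$ has infinitely many extreme points. Every extreme point is a limit of exposed points (Rockafellar, 1970, Theorem 18.6), so there are distinct exposed points $v_1,v_2,\dots$. Choose affine functions $f_k$ with unit gradients such that $f_k(v_k)=0$ and $f_k>0$ elsewhere on $\mathcal Y$.

Passing to a subsequence, assume that $v_k\to v$, that $v_k\ne v$ for all $k$, and that $|f_k-f_{k-1}|<\varepsilon_k$ on $\mathcal Y$ for $k\ge2$. The uniform limit $f$ of the functions $f_k$ is nonnegative on $\mathcal Y$ and vanishes at $v$. Put $f_0:=0$.

By compactness, the cap
$$D_k:=\{y\in\mathcal Y:f_k(y)<2\rho_k\}$$
shrinks to $v_k$ as $\rho_k\downarrow0$. Choose $\rho_k\in(0,1/2)$ so that $D_k$ has diameter at most $1/k$ and contains neither $v$ nor any $v_j$ with $j\ne k$. Then every point of $\mathcal Y$ lies in only finitely many caps. Define the positive scenarios
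$$F_k:=\frac{f_k-f_{k-1}+\varepsilon_k}{\eta_k},\qquad H_k:=\frac{\max\{2-f_k/\rho_k,\ \varepsilon_k\}}{\eta_{k+1}}.$$
The steering terms telescope, which gives
$$g_k=f_k+\sum_{j\le k}\varepsilon_j+\sum_{j<k}\max\{2-f_j/\rho_j,\ \varepsilon_j\}.\tag{5.2}$$
The $j$th maximum equals $\varepsilon_j$ outside $D_j$. Hence $g_k(v_k)\le\varepsilon/2$ and $g_k(y)\ge g_k(v_k)+f_k(y)$ on $\mathcal Y$.

Thus $P_k$ is a finitely supported member of $\mathcal Q$. By (5.1), its optimality gap is at least $\rho_k/2$ outside the set $A_k:=\{y\in\mathcal Y:f_k(y)\le\rho_k\}$. By consistency, we can choose $N_k>N_{k-1}$ with $P_k\{\hat y_{N_k}\notin A_k\}\le2^{-k}$.

Letting $k\to\infty$ in (5.2) shows that $g$ is finite on $\mathcal Y$ and attains its minimum $\varepsilon/2$ at $v$. Therefore $P\in\mathcal Q$ and $\vartheta^*\le\varepsilon$. On each $A_k$ we have $g\ge1$, and so $p=1$. Lemma 4.1 and the Borel–Cantelli lemma complete the proof of (i).

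(ii) For an interval $I=[\alpha,\beta]$, put
$$\ell_I(y):=(y_1-\alpha)(\beta-y_1)-(y_2-y_1^2)=(\alpha+\beta)y_1-\alpha\beta-y_2.$$
This function is affine. It is negative at points of $\mathcal Y$ with $y_1\notin I$, and nonnegative at $(c,c^2)$ for $c\in I$.

We construct intervals $I_k=[c_k-\lambda_k,c_k+\lambda_k]$ and $J_k$, with $I_1=[-1,1]$ and $I_{k+1}\subset I_k\setminus J_k$. The scenarios are
$$F_k:=\max\{1,\ 1-\ell_{I_k}\},\qquad H_k:=\max\Big\{1,\ \frac{2\ell_{J_k}}{\lambda_k^2\eta_{k+1}}\Big\}.$$
All scenarios added up to stage $k$ equal one at $(c_k,c_k^2)$. Hence $\min g_k=\theta_k<1/2$, and $g_k\ge\theta_k+\eta_k[-\ell_{I_k}]_+$. By (5.1) and consistency, we can choose $N_k>N_{k-1}$ with
$$P_k\{\ell_{I_k}(\hat y_{N_k})\ge-\lambda_k^2/2\}\ge1-2^{-k}.$$

Consider $J^+:=[c_k-\lambda_k/2,\ c_k+4\lambda_k]$ and $J^-:=[c_k-4\lambda_k,\ c_k+\lambda_k/2]$. Direct calculation gives
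$$\ell_{J^\pm}(y)=\ell_{I_k}(y)+\lambda_k^2\pm\tfrac72\lambda_k(y_1-c_k).$$
Thus one of these two intervals, which we take as $J_k$, satisfies
$$P_k\{\ell_{J_k}(\hat y_{N_k})\ge\lambda_k^2/2\}\ge(1-2^{-k})/2.\tag{5.3}$$
Let $I_{k+1}$ be a closed subinterval of $I_k\setminus J_k$ of length $\lambda_k/4$.

The intervals $I_k$ shrink to a point $c^*$. Put $y^*:=(c^*,(c^*)^2)$. All $F_k$ and $H_k$ equal one at $y^*$. At any other $y\in\mathcal Y$, both $\ell_{I_k}(y)$ and $\ell_{J_k}(y)$ tend to
$$-(y_1-c^*)^2-(y_2-y_1^2)<0,$$
so $F_k(y)>1$ and $H_k(y)=1$ for large $k$. Also, $F_k\le5$ on $\mathcal Y$.

It follows that $G(y,\xi)$ is bounded for each $y\in\mathcal Y$, and that $y^*$ is the unique minimizer of $g$. By (5.1), $\mathcal Z^*=\{(y^*,1)\}$ and $\vartheta^*=2\theta/(1+\theta)\le\varepsilon$. Finally, $\ell_{J_k}(y)\ge\lambda_k^2/2$ implies $g(y)\ge1$, and hence $p(y)=1$. The assertion follows from (5.3) and Lemma 4.1. □

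**Remark 4.** In both constructions the SAA solutions converge to the true solution set, by Theorem 5.1 of MSU. This does not force their true bPOE to converge, because $p$ is discontinuous on the boundary of $\mathcal Y$. The losses are integrable at every feasible point, but their slopes are not. Assertion (ii) shows that finiteness of higher moments at each separate decision does not repair this.

**Remark 5.** In the proof of (i), $\mathbb E[G(y,\xi)]=(g(y)-1)/(1+\theta)$. The same argument therefore rules out a method that always minimizes the *expected loss* consistently. On a polytope, in contrast, $\sup_{y\in\mathcal Y}|G(y,\xi)|$ is integrable, since convexity bounds it in terms of the values at the vertices and at one relative interior point. The uniform Law of Large Numbers then applies (Shapiro et al., 2014, Theorem 7.53). So polytopes are also the only compact convex sets on which all risk neutral convex programs with integrable losses can be solved consistently.

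## 6. Illustration for a linear program with bounded data

The distributions above are tailored to the method. For the usual implementation of SAA, a single explicit distribution suffices, and the failure occurs at all large sample sizes.

Let $\mathcal Y=\mathbb R^2_+$, let $U$ be uniform on $(0,1)$, and, independently of $U$, let
$$G(y,\xi)=\begin{cases}-1&\text{with probability }1-\varepsilon,\\ 1-U^4y_1&\text{with probability }\varepsilon/2,\\ y_1-Uy_2&\text{with probability }\varepsilon/2.\end{cases}$$
This distribution is regular. Taking $a=1$, and letting first $y_2$ and then $y_1$ tend to infinity, shows that $\vartheta^*=0$.

The SAA problem is a linear program in $(w_1,w_2,a)\in\mathbb R^3_+$. Suppose that all three types of scenario have been observed. Let $u_N$ and $v_N$ be the smallest values of $U$ among observations of the second and third types, respectively. The optimal value is zero, and the optimal set is
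$$\{(w_1,w_2,a):\ a\ge1,\ \ u_N^4w_1\ge a+1,\ \ v_Nw_2\ge w_1+1\}.$$
This set has exactly one vertex, which is also its point of minimal norm. The simplex method and the minimal norm rule therefore both return
$$\hat y_{N,1}=2/u_N^4,\qquad\hat y_{N,2}=(\hat y_{N,1}+1)/v_N.$$
Since $\hat y_{N,1}\ge2$, the expectation over a new observation satisfies
$$\mathbb E[\hat y_{N,1}-U\hat y_{N,2}]_+=\frac{\hat y_{N,1}^2}{2\hat y_{N,2}}\ge\frac{2v_N}{3u_N^4}.$$

The series $\sum_N(1-\varepsilon N^{-1/2}/2)^N$ and $\sum_j\mathrm{Prob}\{U^j<j^{-3/2}\}$ converge, where $U^j$ is the value of $U$ in the $j$th observation. By the Borel–Cantelli lemma, w.p.1 we have $u_N\le N^{-1/2}$ and $v_N\ge N^{-3/2}$ for large $N$. Consequently, w.p.1 for all large $N$,
$$p(\hat y_N)\ge\inf_{a>0}\Big\{(1-\varepsilon)[1-a]_++\frac{a\varepsilon N^{1/2}}3\Big\}=1-\varepsilon.$$
For $\varepsilon=0.01$, the sample optimal value is exactly the true value zero, while the true bPOE of the computed decision is eventually at least $0.99$.
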